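# Facility Location with Private Doubly-Peaked Costs: The Price of Never Losing to the Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole and Jangir proposed a facility location game in which the locations of the $n$ agents are public, and each agent privately holds a preferred distance, at most $B$, to the nearest facility. Their mechanisms have an attractive property, which we call *safety*: on no instance do they cost more than the Median algorithm, which ignores the bids. We ask how small the worst-case additive error of a safe truthful mechanism can be.

For one facility, in every finite-dimensional normed space, the answer lies between $(n-6)B$ and $nB$. The upper bound holds for the Median algorithm itself, and the lower bound holds even if truthfulness and safety are required only in expectation. We also determine the value of relaxing safety. If a universally truthful one-facility mechanism may exceed the Median's cost by $\delta nB$ in expectation, then for a fixed space, small $\delta$ and large $n$, the optimal error is $\big(1-\Theta(1/\log(1/\delta))\big)nB$.

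Finally, for $k\ge3$ facilities in the $L_1$ or $L_2$ plane and infinitely many $n$, every safe universally truthful mechanism has error $2nB-O(kB)$. This matches the bound for the $k$-Median algorithm.

**Keywords:** Facility Location · Mechanism Design · Additive Approximation · Lower Bounds.

## 1 Introduction

A resident may want a school to be within reach without having it next door. Filos-Ratsikas et al. [5] modeled this with a doubly-peaked cost, the difference between the actual and the preferred distance to the facility. Cole and Jangir [1] studied the version in which locations are known and the preferred distances, bounded by $B$, are private.

Their baseline is the Median algorithm, which minimizes the total distance to the agents. They bound its social cost by $\mathrm{OPT}+nB$ in 1D and by $\mathrm{OPT}+2nB$ in 2D. They then design the Median-Plus mechanisms, for 1D and for 2D with $L_1$ distances. These use the bids, never cost more than the Median algorithm, and on some instances cost $\Theta(nB)$ less.

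However, the worst-case bounds proved for Median-Plus are those of the Median algorithm. The lower bounds in [1] leave ample room for improvement: for randomized mechanisms they range from $nB/300$ in 1D to $nB/630{,}500$ in the Euclidean plane. Could a cleverer mechanism keep the instance-by-instance guarantee of Median-Plus and also do better in the worst case?

### 1.1 Safe Mechanisms

We call a mechanism *safe* if, on every instance, its expected social cost is at most that of the Median algorithm. This is a natural demand when locations are public. A planner can implement the median without consulting anyone, and would like to know that asking for bids does no harm.

Safety is a condition on the total cost only. Individual agents may lose, and a randomized mechanism may sometimes choose a poor location. We also consider *$\delta$-safe* mechanisms, whose expected cost may exceed the Median's by $\delta nB$.

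### 1.2 Our Results

Unless stated otherwise, the results hold in every finite-dimensional normed space. This includes all three settings of [1].

- For one facility, every safe truthful-in-expectation mechanism has additive error at least $(n-6)B$. The Median algorithm has error at most $nB$, which halves the 2D bound of [1]. Thus no safe truthful mechanism improves on the worst case of Median or Median-Plus by more than $6B$. For $k$ facilities the lower bound is $(n-k-5)B$.
- For one facility, a fixed space, small $\delta>0$ and sufficiently large $n$, the optimal error of $\delta$-safe universally truthful mechanisms is $\big(1-\Theta(1/\log(1/\delta))\big)nB$. The upper bound comes from a new mechanism, Median-Vote. For truthful-in-expectation mechanisms we prove a lower bound of the same form with a smaller power of the logarithm.
- For $k\ge3$ facilities in the $L_1$ or $L_2$ plane and infinitely many $n$, every safe universally truthful mechanism has error at least $2(n-k-8)B$. The $k$-Median algorithm has error at most $2nB$. Cole and Jangir ask whether bids can be used to improve on $k$-Median. For these mechanisms in the plane, they cannot improve the leading term of its worst case.
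- The safety hypothesis cannot be dropped. Without it, for every $k$, there are rules that ignore the bids and have error at most $nB$ (deterministic) and $nB/2$ (randomized).

Since our lower bounds assume safety or approximate safety, they complement the unconditional lower bounds in [1].

### 1.3 Related Work

Approximate mechanism design for facility location began with Procaccia and Tennenholtz [13], building on Moulin's characterization of median rules [11]. Golomb and Tzamos [8] studied additive errors. The model, the Median and $k$-Median baselines, and the closest earlier bounds are those of [1]. As in that paper, we use the partial group strategy-proofness of Lu et al. [10]. The lower bounds in [1] compare two instances, whereas ours work with a large grid of instances.

Instance-by-instance improvement of a baseline has been studied in other domains. Safety is an analog of the collective dominance considered by Guo et al. [9] for Groves mechanisms. Erdil [3] studies when one strategy-proof assignment mechanism can dominate another agent by agent.

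Some of our ingredients have familiar sources. Summing the incentive constraints of adjacent types is a discrete form of the envelope argument [12]. Median-Vote is a lottery over two-outcome votes, a form that appears in Gibbard's work [6]. Its truncated exponential distribution resembles the noise used in approximate differential privacy [2].

### 1.4 Roadmap

Section 2 fixes notation and Section 3 proves the main lower bounds. Section 4 analyzes the Median algorithm. Sections 5 and 6 present and analyze Median-Vote. The appendix treats multiplicative bounds, unsafe rules, and $k\ge3$ facilities in the plane.

## 2 Preliminaries

Let $\Omega$ be a real normed space of finite, positive dimension. Agent $i$ has a public location $x_i\in\Omega$ and a private preferred distance $b_i\in[0,B]$, which she reports as her *bid*. An *instance* $\mathcal I$ lists these $n$ pairs.

A *placement* is a nonempty set $Y\subset\Omega$ of at most $k$ facilities. Write $d(x,Y)=\min_{y\in Y}\|x-y\|$. Agent $i$ has cost $|d(x_i,Y)-b_i|$. The social cost $\mathrm{SC}(Y,\mathcal I)$ is the sum of the agent costs, and $\mathrm{OPT}(\mathcal I)$ is its minimum over placements.

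For given $n$ and $k$, a mechanism $f$ maps instances to possibly random placements. Its *additive error* is
$$\mathcal E_f=\sup_{\mathcal I}\ \big(\mathbb E[\mathrm{SC}(f(\mathcal I),\mathcal I)]-\mathrm{OPT}(\mathcal I)\big).$$
It is *truthful-in-expectation* if no agent can lower her expected cost by changing her bid, whatever the others bid. A deterministic mechanism with this property is *strategy-proof*. A mechanism is *universally truthful* if it runs a deterministic strategy-proof mechanism drawn independently of the bids.

The *$k$-Median algorithm*, called the Median algorithm when $k=1$, outputs a placement $\mathrm{med}$ minimizing $\sum_i d(x_i,Y)$. Ties are broken using the locations only.

**Definition 1.** A mechanism $f$ is *$\delta$-safe* if, for every instance $\mathcal I$,
$$\mathbb E[\mathrm{SC}(f(\mathcal I),\mathcal I)]\le \mathrm{SC}(\mathrm{med},\mathcal I)+\delta nB .$$
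It is *safe* if it is $0$-safe.

In all proofs we rescale so that $B=1$. An agent's *gain* from $Y$ is her cost at $\mathrm{med}$ minus her cost at $Y$. We write $G(Y)$ for the total gain, so $\delta$-safety says that $\mathbb E[G]\ge-\delta n$. Finally, $z^+=\max(z,0)$.

### 2.1 Partial Group Strategy Proofness

**Lemma 1 ([1, 10]).** *Under a truthful-in-expectation mechanism, agents who share a location and a preferred distance cannot lower their expected cost by jointly changing their bids.*

*Proof.* Change the bids one at a time. The agents have the same cost function, and by truthfulness no step lowers its expectation. ∎

## 3 Hardness: Lower Bounds for Safe Mechanisms

**Theorem 1.** *Let $k\ge1$ and $n\ge k+3$. In any space $\Omega$, every safe truthful-in-expectation mechanism has additive error at least $(n-k-5)B$.*

**Theorem 2.** *There is a constant $C$, depending only on $\Omega$, with the following property. Let $k\ge1$ and $0<\varepsilon\le\frac12$, and let $n$ be sufficiently large in terms of $\Omega$, $k$ and $\varepsilon$. A $\delta$-safe mechanism has additive error at least $(1-\varepsilon)nB$ if either*

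*(a) it is universally truthful and $\delta\le\exp(-C/\varepsilon)$, or*

*(b) it is truthful-in-expectation and $\delta\le\exp(-C\varepsilon^{-3}\ln(1/\varepsilon))$.*

**Theorem 3.** *Let $\Omega$ be the plane with the $L_1$ or $L_2$ norm. Let $k\ge3$ and $n=6p+k+8$ for an integer $p\ge11$. Every safe universally truthful mechanism has additive error at least $2(n-k-8)B$.*

We prove Theorems 1 and 2 here and Theorem 3 in the appendix. Constants hidden by $O(\cdot)$ in this section depend only on $\Omega$.

The idea behind Theorem 1 is as follows. Two or three agents sit at the median and bid $0$. The others live very close to it, in mirror-image pairs. We raise their bids in small steps and consider a first instance on which the mechanism moves the facility with positive probability.

An agent whose bid has been raised gains almost nothing from this move, since otherwise she would have overbid one step earlier. An agent whose bid has not been raised cancels the gain of her mirror image, unless the length of the move is comparable to their distance from the median. We give each pair its own scale, so any one move makes an exception of at most one pair. The agents at the median outweigh that pair, contradicting safety. Hence the facility never moves, even when almost everyone wants it at distance $B$.

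### 3.1 The Instances

We place agents along directions in which the norm is smooth. In 1D the next observation holds with $V=\{-1,1\}$ and $\kappa=1$.

**Observation 1.** *There are a finite set $V=-V$ of unit vectors and a constant $\kappa\ge1$ such that every unit vector is within $\frac12$ of a member of $V$, and*
$$\|y-av\|+\|y+av\|\le 2a+\kappa\|y\|^2/a\qquad\text{for all }v\in V,\ a>0,\ y\in\Omega .$$

*Proof.* Alexandrov's theorem states that a real-valued convex function on a finite-dimensional space has a second-order Taylor expansion at almost every point [4, §6.4]. By homogeneity, the unit vectors at which the norm has such an expansion form a dense symmetric subset of the unit sphere.

For such a vector $v$, the quantity $\|v+h\|+\|v-h\|-2$ is $O(\|h\|^2)$ as $h\to0$, and it is always at most $2\|h\|$. So it is at most $\kappa_v\|h\|^2$ for some $\kappa_v$ and all $h$. Choose $V$ by compactness and substitute $h=y/a$. ∎

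A *layout* has three kinds of agents.

- *Groups* of co-located agents, who always make a common bid. Groups come in *mirrored pairs*: two groups of equal size at $av$ and $-av$, with $v\in V$ and $0<a\le\frac14$.
- $w\ge2$ *anchors* at the origin, who bid $0$.
- $k-1$ *remote* agents, who bid $0$ and are more than $10n$ from the origin and from each other.

Group $i$ has $n_i$ agents at $x_i$, and $a_i=\|x_i\|$. Put $N=\sum_i n_i$ and $A=\sum_i n_ia_i$.

**Observation 2.** *In a layout, $\mathrm{med}$ consists of the origin and the locations of the remote agents.*

*Proof.* This placement has total distance $A\le n/4$. So any minimizer has one facility near each remote agent, and a single facility $y$ serving everyone else. By the triangle inequality applied to mirrored pairs, the groups have total distance at least $A$ from $y$. The anchors and remote agents must therefore be at distance $0$ from their facilities. ∎

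For a placement $Y$, let $r=r(Y)=d(0,Y)$ and $\Delta_i=d(x_i,Y)-a_i$. Note that $\Delta_i\le r$. If group $i$ has preferred distance $a_i+t$ with $t\ge0$, each of its members gains
$$g_i(Y,t)=t-|\Delta_i-t|=\min(\Delta_i,\ 2t-\Delta_i)\le\min(r,t).\tag{1}$$
Each anchor gains $-r$, and each remote agent gains at most $0$. A $\delta$-safe mechanism has finite expected cost, so it has $\mathbb E[r]<\infty$.

**Observation 3.** *For mirrored groups $i,i'$ at $\pm av$ and any $t,t'\ge0$,*
$$g_i(Y,t)+g_{i'}(Y,t')\le\min\big(\kappa r^2/a,\ \ t+r,\ \ 2t+2a\big).$$

*Proof.* The sum is at most $\Delta_i+\Delta_{i'}$. Observation 1, applied to the facility nearest the origin, then gives the first bound. The second follows from (1). For the third, the sum is at most $2t-\Delta_i+\Delta_{i'}$, and $\Delta_{i'}-\Delta_i\le2a$. ∎

**Observation 4.** *If every group bids $1$, then $\mathrm{SC}(Y,\mathcal I)\ge N-A-Nr(Y)$ and $\mathrm{OPT}(\mathcal I)\le w+A$.*

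*Proof.* A member of group $i$ has cost at least $1-a_i-r$. For the second claim, start from $\mathrm{med}$ and move the facility at the origin to a unit vector. Her cost is then at most $a_i$, and each anchor has cost $1$. ∎

It therefore suffices to show that $\mathbb E[r]$ is small when every group bids $1$.

### 3.2 Raising the Bids

Fix a nondecreasing function $\psi$ on $[0,\infty)$ that lies between $r$ and a constant multiple of $r$. Give each group a rate $c_i\in(0,1]$ and a starting value $\theta_i\in(0,1-a_i)$. Its *ladder* is the sequence
$$t_i^0=\theta_i,\qquad t_i^{l+1}=\min\big(1-a_i,\ t_i^l+\tfrac12c_i\psi(t_i^l)\big).$$
The ladder ends at the first index $h_i$ with $t_i^{h_i}=1-a_i$.

**Observation 5.** *For $1\le l\le h_i$, we have $g_i(Y,t_i^l)\le g_i(Y,t_i^{l-1})+c_i\psi(r(Y))$.*

*Proof.* If $\Delta_i\le t_i^{l-1}$, both gains equal $\Delta_i$. Otherwise $r>t_i^{l-1}$, and the gains differ by at most $2(t_i^l-t_i^{l-1})\le c_i\psi(r)$. ∎

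A *profile* $\ell$ gives each group a level $\ell_i\in\{0,\dots,h_i\}$. It denotes the instance in which group $i$ bids $a_i+t_i^{\ell_i}$. Group $i$ is *raised* if $\ell_i\ge1$. We write $\ell[i,l]$ for $\ell$ with $\ell_i$ replaced by $l$, and $\mathrm{top}$ for the profile in which every group bids $1$.

Let $Y_\ell$ be the mechanism's output, $r_\ell=r(Y_\ell)$, and $m(\ell)=\mathbb E[\psi(r_\ell)]$. For a universally truthful mechanism, we generate all the $Y_\ell$ from one draw of the deterministic mechanism. Otherwise we draw them independently. For a raised group $i$, define the nonnegative random variable
$$U_i(\ell)=r_{\ell[i,0]}+c_i\sum_{l=1}^{\ell_i}\psi(r_{\ell[i,l]}).$$
Finally, put $K=\prod_i(2^{h_i}/c_i)$.

**Lemma 2.** *Let $f$ be $\delta$-safe and truthful-in-expectation.*

*(i) In every profile $\ell$, every raised group satisfies $\mathbb E[g_i(Y_\ell,t_i^{\ell_i})]\le\mathbb E[U_i(\ell)]$. If $f$ is universally truthful, this holds without the expectations.*

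*(ii) There is a profile $\ell^*$ such that $\mathbb E[r_{\mathrm{top}}]\le K\,m(\ell^*)$, and $\mathbb E[U_i(\ell^*)]\le3c_i\,m(\ell^*)$ for every group raised in $\ell^*$.*

*Proof.* (i) Let $u_l=\mathbb E[g_i(Y_{\ell[i,l]},t_i^l)]$. By Lemma 1, a group at level $l-1$ does not benefit from reporting level $l$. That is, $\mathbb E[g_i(Y_{\ell[i,l]},t_i^{l-1})]\le u_{l-1}$. Observation 5 now gives
$$u_l\le u_{l-1}+c_i\,m(\ell[i,l]).$$
Sum over $l=1,\dots,\ell_i$ and use $u_0\le\mathbb E[r_{\ell[i,0]}]$. If $f$ is universally truthful, apply the same argument to each deterministic mechanism that it draws.

(ii) Let $W(\ell)=\prod_{i:\,\ell_i\ge1}(2^{\ell_i}/c_i)$, and let $\ell^*$ maximize $m(\ell)/W(\ell)$ over the finitely many profiles. Since $W(\mathrm{top})=K$ and $W(\ell^*)\ge1$, we have $\mathbb E[r_{\mathrm{top}}]\le m(\mathrm{top})\le K\,m(\ell^*)$.

For a raised group $i$, maximality also gives
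$$\mathbb E[r_{\ell^*[i,0]}]\le m(\ell^*[i,0])\le c_i\,m(\ell^*),\qquad m(\ell^*[i,l])\le2^{\,l-\ell^*_i}\,m(\ell^*)\quad(1\le l\le\ell_i^*).$$
Summing the geometric series proves the claim. ∎

### 3.3 Truthful-in-Expectation Mechanisms

Fix $v\in V$, positive integers $J$ and $q$, and $0<\gamma\le\frac1{12J}$. Put $\alpha_j=(\gamma^2/\kappa)^j$. Our first layout has $w\ge2q$ anchors and, for $j=1,\dots,J$, a group of $q$ agents at each of $\pm\alpha_jv$.

We take $\psi(r)=r$ and give every group the rate $\gamma$. The groups of pair $j$ have starting value $\alpha_{j+1}$.

**Lemma 3.** *On this layout, every $\delta$-safe truthful-in-expectation mechanism satisfies $\mathbb E[r_{\mathrm{top}}]\le2K\delta n/q$.*

*Proof.* Define the open intervals $\mathcal L_j=(\gamma\alpha_j/\kappa,\ \alpha_j/\gamma)$. They are pairwise disjoint, because $\alpha_{j+1}/\gamma=\gamma\alpha_j/\kappa$.

Consider the profile $\ell^*$ of Lemma 2, and write $m=m(\ell^*)=\mathbb E[r]$. Let $g$ and $g'$ be the gains per agent in the two groups of pair $j$.

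*Case 1: both groups are raised.* Lemma 2 gives $\mathbb E[g+g']\le6\gamma m$.

*Case 2: some group of the pair is at level $0$.* We apply Observation 3 with $t=\alpha_{j+1}$.

- If $r\le\gamma\alpha_j/\kappa$, the first bound gives $g+g'\le\gamma r$.
- If $r\in\mathcal L_j$, then $t\le\gamma r$, and the second bound gives $g+g'\le\gamma r+r$.
- If $r\ge\alpha_j/\gamma$, the third bound gives $g+g'\le3\alpha_j\le3\gamma r$.

In both cases,
$$\mathbb E[g+g']\le6\gamma m+\mathbb E\big[r\cdot\mathbf 1(r\in\mathcal L_j)\big].$$
Since the intervals are disjoint, the last terms sum over $j$ to at most $m$. Including the anchors, we obtain
$$-\delta n\le\mathbb E[G]\le q(6\gamma J+1)m-2qm\le-\tfrac12qm .$$
Thus $m\le2\delta n/q$, and Lemma 2(ii) completes the proof. ∎

*Proof of Theorem 1.* Take $q=1$. Choose $w\in\{2,3\}$ and $J\ge1$ so that $n=2J+w+k-1$. By Lemma 3 with $\delta=0$, we have $r_{\mathrm{top}}=0$ almost surely. Observation 4 gives
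$$\mathcal E_f\ge2J-w-2A\ge n-k-5-2A .$$
Since $A\le2J\gamma^2$, letting $\gamma\to0$ proves the theorem. ∎

*Proof of Theorem 2(b).* Take $J=\lceil8/\varepsilon\rceil$, $\gamma=\frac1{12J}$ and $q=\lfloor(n-k+1)/(2J+2)\rfloor$. The agents left over after forming the groups and the remote agents are anchors, so $w\ge2q$.

As $n\to\infty$, we have $N/n\to J/(J+1)$ and $w/n\to1/(J+1)$, while $A\le\gamma^2n$. So for large $n$, $N-w-2A\ge(1-3/J)n$ and $n/q\le3J$. Observation 4 and Lemma 3 yield
$$\mathcal E_f\ge(1-3/J-6JK\delta)\,n .$$

Each ladder starts at $\alpha_{J+1}$ or higher, and every step but the last multiplies its value by $1+\gamma/2$. Hence $h_i=O(J^2\log J)$ and $\ln K=O(J^3\log J)$. For $C$ large enough, the hypothesis on $\delta$ gives $6JK\delta\le\varepsilon/2$. Also $3/J\le\varepsilon/2$. ∎

### 3.4 Universally Truthful Mechanisms

To obtain the sharp dependence on $\delta$ we need a much smaller $K$. We use fewer scales, and arrange that short moves of the facility hurt many agents. This allows shorter ladders.

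Let $\nu=|V|$, and fix positive integers $J$ and $q$. Our second layout has $w\ge2q$ anchors and, for every $j\in\{1,\dots,J\}$ and $v\in V$, a group of $2^jq$ agents at $4^{-j}v$. Thus
$$N=\nu q(2^{J+1}-2),\qquad A<\nu q .$$
Put $\rho=1/(\nu\kappa8^J)$ and
$$\psi(r)=\begin{cases}r&\text{if }r\le\rho,\\ \min\big(2^Jr,\ \max(\sqrt r,\,r)\big)&\text{if }r>\rho.\end{cases}$$
This function is nondecreasing and satisfies $r\le\psi(r)\le2^Jr$. Every group has starting value $\theta=\rho/(16\nu)$. A group at distance $4^{-j}$ has rate $c_i=2^{-(J+j)/2}/(200\nu)$, so
$$\sum_i n_ic_i=\frac q{200}\sum_{j=1}^J2^{(j-J)/2}<\frac q{48}.\tag{2}$$

**Observation 6.** *For these ladders, $\ln K=O(2^J)$.*

*Proof.* Cover $[\theta,1)$ by the $O(J)$ intervals $[t,2t)$ with $t=\theta,2\theta,4\theta,\dots$ and $t<1$. Such an interval contains at most $2+2t/(c_i\psi(t))$ values of the ladder of group $i$.

The ratio $t/\psi(t)$ equals $1$ for the $O(1)$ choices of $t$ with $t\le\rho$. For the other choices it is at most $2^{-J}+\sqrt t$. These ratios sum to $O(1)$, so $h_i=O(J+1/c_i)$. Therefore
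$$\ln K=O\Big(J^2+\sum_{j=1}^J2^{(J+j)/2}\Big)=O(2^J).\qquad∎$$

**Lemma 4.** *On this layout, every $\delta$-safe universally truthful mechanism satisfies $\mathbb E[r_{\mathrm{top}}]\le16K\delta n/q$.*

*Proof.* Consider the profile $\ell^*$ of Lemma 2. We claim that every draw of the mechanism satisfies
$$G\le-\tfrac18q\,\psi(r)+\sum_{i\text{ raised}}n_iU_i(\ell^*).\tag{3}$$

*Case 1: $r\le\rho$.* By the first bound of Observation 3, the groups gain at most
$$\sum_{j=1}^J\tfrac\nu2\cdot2^jq\cdot\kappa4^jr^2\le\nu\kappa8^Jqr^2\le qr .$$
The anchors lose at least $2qr$. So $G\le-q\psi(r)$, which implies (3).

*Case 2: $r>\rho$.* We first show that either the anchors or a single group lose at least $q\psi(r)/4$ in total. If $r>\frac14$, the anchors lose at least $2qr\ge q\psi(r)$.

Otherwise, let $j\le J$ be the largest index with $r\le4^{-j}$. Let $y$ be a facility nearest the origin, and choose $v\in V$ with $\|y-rv\|\le r/2$. The group at $4^{-j}v$ has
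$$\Delta_i\le(4^{-j}-r)+\tfrac r2-4^{-j}=-\tfrac r2 ,$$
so by (1) it loses at least $2^jqr/2$. If $j=J$, this is at least $q\psi(r)/2$. If $j<J$, then $2^j>1/(2\sqrt r)$, and the loss is at least $q\sqrt r/4\ge q\psi(r)/4$.

We now bound the gains of all the other agents by nonnegative quantities. Anchors and remote agents gain at most $0$. By Lemma 2(i), a raised group gains at most $n_iU_i(\ell^*)$. By (1), any collection of groups at level $0$ gains at most
$$N\theta\le\tfrac18q\,2^J\rho\le\tfrac18q\,\psi(r),$$
where the last step uses $\rho\le4^{-J}$. Adding these bounds proves (3).

Take expectations in (3). By Lemma 2(ii) and (2),
$$-\delta n\le-\tfrac18q\,m(\ell^*)+\tfrac1{16}q\,m(\ell^*).$$
Thus $m(\ell^*)\le16\delta n/q$, and Lemma 2(ii) completes the proof. ∎

*Proof of Theorem 2(a).* Let $J$ be the least integer with $2^J\ge8/\varepsilon$. Put $M=\nu(2^{J+1}-2)+2$ and $q=\lfloor(n-k+1)/M\rfloor$. As before, the leftover agents are anchors.

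As $n\to\infty$, we have $n/q\to M$ and $w/q\to2$. The limit of $(N-w-2A)/n$ is therefore at least $1-(4+2\nu)/M$. This exceeds $1-\varepsilon/2$, because $\nu\ge2$ and $M>\nu2^J$. For large $n$, Observation 4 and Lemma 4 give
$$\mathcal E_f\ge(1-\varepsilon/2-32MK\delta)\,n .$$
By Observation 6, $64MK/\varepsilon=\exp(O(1/\varepsilon))$. So for $C$ large enough, $32MK\delta\le\varepsilon/2$. ∎

## 4 The Median Algorithm

We now give the upper bounds that match Theorem 1 for $k=1$, and Theorem 3.

**Theorem 4.** *In any space $\Omega$, the Median algorithm has additive error at most $nB$, and the $k$-Median algorithm has additive error at most $2nB$. The same bounds therefore hold for all safe mechanisms with one and with $k$ facilities, respectively.*

The $2nB$ bound is the argument of [1], which we include for completeness. The $nB$ bound was shown there in 1D.

*Proof.* Consider an agent with preferred distance $b$, at distance $d$ from $\mathrm{med}$ and distance $e$ from some other placement. Her gain is
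$$g=|d-b|-|e-b|\le d-e+2(b-d)^+.\tag{4}$$
By the definition of $\mathrm{med}$, the terms $d-e$ sum to at most $0$. Hence $G\le2n$.

Now let $k=1$, and translate so that $\mathrm{med}=0$. Let $y$ be the other location, and put $R=\max(1,\|y\|)$. Define the agent's *deficit* to be
$$D=1+\big(1-\tfrac1R\big)(d-e)-g .$$
Summing over the agents gives
$$\sum_iD_i\le n-G(y).\tag{5}$$
So it suffices to show that $D\ge0$. If $R=1$, this holds because $g\le\|y\|\le1$. For any $R$, (4) gives
$$D\ge1-\frac{d-e}R-2(b-d)^+.\tag{6}$$
Suppose that $R>1$. If $b\le d$, the right side is nonnegative, because $d-e\le R$. If $b>d$, we use $e\ge R-d$ to get $(d-e)/R\le2d-1$, and so $D\ge2-2b\ge0$. ∎

Giving up safety allows both bounds to be halved, even without using the bids. The proof is in the appendix.

**Theorem 5.** *For any $\Omega$ and $k$, there is a deterministic rule with additive error at most $nB$, and a randomized rule with additive error at most $nB/2$, both depending only on the locations.*

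## 5 The Median-Vote Mechanism

In this section and the next, $k=1$. We show that the dependence on $\delta$ in Theorem 2(a) is optimal.

**Theorem 6.** *For any $\Omega$, any $n$, and $0<\delta\le1/\mathrm e$, the one-facility mechanism Median-Vote is universally truthful and $\delta$-safe. Its additive error is at most*
$$\Big(1-\frac1{8000\ln(1/\delta)}+\delta\Big)nB .$$

The mechanism proposes a move of random length and requires a large majority to accept it. A proposal that barely passes may increase the social cost. The random length is chosen so that shorter proposals, which those same voters strictly like, pay for this loss.

We keep $B=1$ and $\mathrm{med}=0$, and write $d_i=\|x_i\|$. Agent $i$ is *near* if $d_i\le\frac1{20}$. She is *ahead* for a unit vector $u$ if $d_i-\|x_i-u\|\ge\frac34$. No agent is both. Let $\eta=1/(5\ln(1/\delta))$, so $\eta\le\frac15$.

> **Mechanism 1: Median-Vote**
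>
> 1. Using only the locations, choose a unit vector $u$ for which at least $(1-\eta/2)n$ agents are near or ahead. Call these agents *voters*. If there is no such $u$, output $\mathrm{med}$.
> 2. Draw $X$ from the exponential distribution with mean $\eta$, and set $s=\frac25-X$. If $s<\frac15$, output $\mathrm{med}$.
> 3. A voter *approves* $s$ if, according to her bid, her gain from $su$ is nonnegative. If at least $(1-\eta)n$ voters approve, output $su$. Otherwise output $\mathrm{med}$.

**Lemma 5.** *Median-Vote is universally truthful.*

*Proof.* Once $X$ is fixed, there are at most two possible outcomes, and neither depends on the bids. A voter can affect the result only through her approval, and a truthful bid supports an outcome that she weakly prefers. The other agents have no influence. ∎

For a near voter, let $\phi_i(s)=\|x_i-su\|-d_i$ and $t_i=b_i-d_i$. For a voter who is ahead, let $\phi_i(s)=d_i-\|x_i-su\|$ and $t_i=d_i-b_i$. In both cases $\phi_i(s)\le s$ for $s\ge0$, and her gain from $su$ is $|t_i|-|\phi_i(s)-t_i|$.

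**Observation 7.** *For every voter and $\frac15\le s\le s'\le\frac25$, we have $\phi_i(s)\ge s/2$ and $\phi_i(s')-\phi_i(s)\ge(s'-s)/2$.*

*Proof.* For a near voter, $\phi_i(s)\ge s-2d_i\ge s/2$. Also $\phi_i$ is convex with $\phi_i(0)=0$, so its average slope on $[s,s']$ is at least $\phi_i(s)/s\ge\frac12$.

For a voter who is ahead, $\phi_i$ is concave, with $\phi_i(0)=0$ and $\phi_i(1)\ge\frac34$. So $\phi_i(s)\ge\frac34s$, and its average slope on $[s,s']$ is at least
$$\frac{\phi_i(1)-\phi_i(s')}{1-s'}\ge\frac{3/4-s'}{1-s'}>\frac12.\qquad∎$$

Since $\phi_i(s)>0$, a voter approves $s$ exactly when $\phi_i(s)\le2t_i$. Her gain is then $\min(\phi_i(s),\,2t_i-\phi_i(s))$.

**Lemma 6.** *Median-Vote is $\delta$-safe.*

*Proof.* We may assume that Step 1 finds a vector and that some proposal in $[\frac15,\frac25]$ would pass. Each $\phi_i$ is continuous and increasing on this range, so the passing proposals form an interval $[\frac15,s^*]$.

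Let $s$ lie in this interval. A voter who approves $s^*$ has $2t_i\ge\phi_i(s^*)$. By Observation 7, her gain from $su$ is at least $\frac12\min(s,\,s^*-s)=\frac12(s^*-s)$. There are at most $\eta n$ other agents, and each loses at most $\frac25$. Thus
$$G(su)\ge\tfrac12(1-\eta)n(s^*-s)-\tfrac25\eta n\ge\tfrac25n\,(s^*-s-\eta).$$

The exponential distribution is memoryless. Conditional on $s\le s^*$, the quantity $s^*-s-\eta$ has mean $0$. Conditional on $s<\frac15$, it has mean $s^*-\frac15$, and this event has probability $\exp(-1/(5\eta))=\delta$. Therefore
$$\mathbb E[G]\ge\tfrac25n\,\mathbb E\big[(s^*-s-\eta)\,\mathbf 1(\tfrac15\le s\le s^*)\big]=-\tfrac25n\,\delta\,(s^*-\tfrac15)\ge-\delta n.\qquad∎$$

## 6 Improvement with Median-Vote

It remains to show that the vote passes whenever the Median algorithm is close to its worst case. Put $\varepsilon=\eta/1600=1/(8000\ln(1/\delta))$.

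**Lemma 7.** *Suppose that $G(y)>(1-\varepsilon)n$, and let $u'=y/\|y\|$. Then at least $(1-\eta/2)n$ agents satisfy one of the following:*

- *the agent is ahead for $u'$, and $d_i-b_i\ge\frac25$;*
- *the agent is near, and $b_i-d_i\ge\frac25$.*

*Proof.* No agent gains more than $\|y\|$, so $\|y\|>1-\varepsilon$. We use the notation from the proof of Theorem 4, and note that $\|u'-y/R\|\le\varepsilon$.

Let $\tau=\frac1{800}$. The deficits are nonnegative, so by (5) fewer than $\varepsilon n/\tau=\eta n/2$ of them exceed $\tau$. Consider an agent at $x$ with $D\le\tau$.

*Case 1: $d\ge e$.* Here $g\le d-e$, so $(d-e)/R\ge1-\tau$. By convexity of the norm,
$$\|x-y/R\|\le\big(1-\tfrac1R\big)d+\tfrac eR\le d-1+\tau .$$
Hence $d-\|x-u'\|\ge1-\tau-\varepsilon\ge\frac34$, and the agent is ahead for $u'$.

The definition of $D$ also gives $g\ge1-\tau$. If $b\ge d$ we would have $g=e-d\le0$. So $b<d$, and $d-b\ge g\ge\frac25$.

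*Case 2: $d<e$.* By (6), $b-d\ge(1-\tau)/2\ge\frac25$. In particular $d<1$. Put $p=e-d$, so that $0<p\le R$ and $D=1-(1-\frac1R)p-g$. We have
$$g\le p\qquad\text{and}\qquad g\le(b-d)-(e-b)\le2-2d-p .$$
Averaging these bounds gives $g\le1-d$, and so $D\ge d-(R-1)$. If $R\le1+d/2$, it follows that $D\ge d/2$.

Otherwise $R=\|y\|$, so $p\ge R-2d$. The second bound on $g$ then gives
$$D\ge2d-1+\frac pR\ge2d\Big(1-\frac1R\Big)\ge\frac{2d^2}{2+d}.$$
Either way $D\ge d^2/2$. Thus $d\le\frac1{20}$, and the agent is near. ∎

*Proof of Theorem 6.* By Lemmas 5 and 6, only the error bound remains. Let $y$ be an optimal location, so the Median algorithm costs $\mathrm{OPT}+G(y)$. If $G(y)\le(1-\varepsilon)n$, the bound follows from $\delta$-safety.

Otherwise, Lemma 7 shows that Step 1 finds a vector $u$, which need not be $u'$. At least $(1-\eta)n$ agents are voters for $u$ and also satisfy the conclusion of Lemma 7. Whether an agent is near does not depend on the vector, so each of these voters has $t_i\ge\frac25$. She therefore approves every $s\in[\frac15,\frac25]$ and gains $\phi_i(s)\ge s/2$. Every such proposal passes, and
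$$G(su)\ge ns\Big(\frac{1-\eta}2-\eta\Big)\ge\frac n{25}.$$
A proposal is made with probability $1-\delta\ge\frac12$. By Theorem 4, the expected cost is at most $\mathrm{OPT}+n-\frac n{50}\le\mathrm{OPT}+(1-\varepsilon)n$. ∎

Combining Theorems 2(a) and 6 gives the trade-off.

**Corollary 1.** *For every $\Omega$ there are constants $C_1,C_2,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and all sufficiently large $n$, the infimum of the additive errors of $\delta$-safe universally truthful one-facility mechanisms lies between*
$$\Big(1-\frac{C_1}{\ln(1/\delta)}\Big)nB\qquad\text{and}\qquad\Big(1-\frac{C_2}{\ln(1/\delta)}\Big)nB .$$

## 7 Conclusion

For one facility, a truthful mechanism that never loses to the Median algorithm inherits its worst case, up to $6B$. For universally truthful mechanisms and large $n$, a permitted loss of $\delta nB$ buys an improvement of order $nB/\log(1/\delta)$, and no more.

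Two gaps remain. For truthful-in-expectation mechanisms, we only know that the best relative improvement is at least of order $1/\log(1/\delta)$ and at most of order $(\log\log(1/\delta)/\log(1/\delta))^{1/3}$. For fixed $k\ge2$ outside the setting of Theorem 3, and in particular on the line, the leading term of the optimal safe error lies between $nB$ and $2nB$.

## References

1. Cole, R., Jangir, P.: Facility location with public locations and private doubly-peaked costs. arXiv:2505.18114 (2025)
2. Dwork, C., Roth, A.: The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9 (2014)
3. Erdil, A.: Strategy-proof stochastic assignment. Journal of Economic Theory 151 (2014)
4. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)
5. Filos-Ratsikas, A., Li, M., Zhang, J., Zhang, Q.: Facility location with double-peaked preferences. Autonomous Agents and Multi-Agent Systems 31 (2017)
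6. Gibbard, A.: Manipulation of schemes that mix voting with chance. Econometrica 45 (1977)
7. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proceedings of the AMS 3 (1952)
8. Golomb, I., Tzamos, C.: Truthful facility location with additive errors. arXiv:1701.00529 (2017)
9. Guo, M., Markakis, E., Apt, K.R., Conitzer, V.: Undominated Groves mechanisms. Journal of Artificial Intelligence Research 46 (2013)
10. Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof mechanisms for two-facility games. In: ACM EC (2010)
11. Moulin, H.: On strategy-proofness and single peakedness. Public Choice 35 (1980)
12. Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6 (1981)
13. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Transactions on Economics and Computation 1 (2013)

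## A Missing Proofs

### A.1 Multiplicative Bounds

Let $k=1$, and add a constant $c>0$ to every agent's cost, as in [5]. Cole and Jangir show that Median-Plus then has approximation ratio at most $1+B/c$. By Theorem 4, this holds for every safe mechanism in every $\Omega$.

It is asymptotically optimal. Apply Observation 4 to the instances from the proof of Theorem 1, and let $\gamma\to0$. For $n\ge4$, every safe truthful-in-expectation mechanism has ratio at least
$$\frac{nc+(n-3)B}{nc+3B},$$
which tends to $1+B/c$ as $n\to\infty$.

### A.2 Rules That Need Not Be Safe

*Proof of Theorem 5.* Let $H(Y)=\sum_i(d(x_i,Y)-1)^+$ and $\bar d_i(Y)=\min(1,d(x_i,Y))$. Then $\mathrm{SC}(Y,\mathcal I)=H(Y)+\sum_i|\bar d_i(Y)-b_i|$. So, whatever the bids,
$$\mathrm{SC}(Z,\mathcal I)-\mathrm{SC}(Y,\mathcal I)\le Q(Z,Y):=H(Z)-H(Y)+\sum_i|\bar d_i(Z)-\bar d_i(Y)| .$$

Fix the locations. The optimal cost is bounded uniformly over the bids, and unused facilities can be discarded. Hence some closed ball contains an optimal placement for every bid vector. We restrict $Y$ and $Z$ to $k$-tuples of points in this ball. Choosing $Z$ to minimize $H$ gives $Q(Z,Y)\le n$, which is the deterministic bound.

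For the randomized bound, we use the minimax theorem for continuous payoffs on compact metric spaces [7]. With $\mu$ and $\pi$ ranging over probability distributions, it states that
$$\min_\mu\max_Y\ \mathbb E_{Z\sim\mu}[Q(Z,Y)]=\max_\pi\min_Z\ \mathbb E_{Y\sim\pi}[Q(Z,Y)] .$$
To bound the right side, draw $Z$ from $\pi$, independently of $Y$. The $H$ terms cancel in expectation. If $F_i$ is the distribution function of $\bar d_i(Y)$, then
$$\mathbb E\,|\bar d_i(Z)-\bar d_i(Y)|=\int_0^12F_i(t)(1-F_i(t))\,dt\le\tfrac12 .$$
Thus an optimal $\mu$, which depends only on the locations, has error at most $n/2$. ∎

### A.3 The Lower Bound for Three or More Facilities in 2D

We prove Theorem 3 using three clusters. The $k$-Median algorithm narrowly prefers to give each cluster a facility, while for high bids it is better for them to share one.

Let $S=10n$ and $q=2p+3\ge25$. Choose three *centers* $z_1,z_2,z_3$ of norm $S$. For $L_2$ they form an equilateral triangle, and for $L_1$ they are $(S,0)$, $(0,S)$ and $(-S,0)$. In both cases they are at least $\sqrt3S$ apart. The origin is their median, so $\sum_j\|y-z_j\|\ge3S$ for every $y$.

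Fix $v\in V$ and $0<a\le\frac14$. Put $A=6pa\le n/4$ and $T=\frac32qS-3A$. The agents are as follows.

- Cluster $j$ has three anchors at $z_j$ and a group of $p$ agents at each of $z_j\pm av$.
- Two *outliers* lie on opposite halves of the horizontal axis, each at distance $T$ from her nearest center.
- There are $k-3$ remote agents, each more than $100qS$ from every other agent.

This makes $3q+k-1=n$ agents. Those outside the groups always bid $0$. Let $Z$ consist of the centers and the locations of the remote agents. For a placement $Y$, write $r_j=d(z_j,Y)$ and $\sigma=r_1+r_2+r_3$.

**Observation 8.** *Suppose that, for some bids of the groups, $Y$ has social cost at most that of $Z$. Then one of the following holds.*

- *$Y$ is* local: *it has a separate facility for each center and each remote agent, and each outlier is at distance at least $T-\sigma$ from $Y$.*
- *$Y$ is* merged: *$\sigma\ge3S$, and $r_j>S/3$ for every $j$.*

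*Proof.* Let $F(Y)$ be the total distance to $Y$ after moving each group to its center. This differs from the social cost by at most $2n$. So $F(Y)\le F(Z)+4n=2T+4n\le3.1qS$, and in particular $\sigma\le3.1S$. Each remote agent then needs her own facility, which leaves at most three for the centers and outliers. Assign each center to a nearest facility.

If the centers use three facilities, the outliers use these too, and $Y$ is local.

If they use one, then $\sigma\ge3S$. Also $3.1S\ge\sigma\ge r_j+2(\sqrt3S-r_j)$, which gives $r_j>S/3$. So $Y$ is merged.

Suppose that they use exactly two, so that $\sigma\ge\sqrt3S$. Either an outlier uses one of these two, or the outliers share the third facility. The outliers are at least $2T-2S\ge T$ apart, so in both cases their total distance is at least $T-3.1S$. Since $q\ge25$ and $3A<0.2S$,
$$F(Y)\ge(\sqrt3+1.5)qS-3.1S-3A>3.1qS ,$$
a contradiction. ∎

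**Observation 9.** *If every group bids at most $2a$, then every merged placement costs strictly more than $Z$. Moreover, $\mathrm{med}=Z$.*

*Proof.* A merged placement has total distance at least $3qS-A$, and hence social cost at least $3qS-3A$. The cost of $Z$ is at most $2T+A=3qS-5A$.

Taking all bids to be $0$ shows that $\mathrm{med}$ is local. Its anchors and outliers have total distance at least $3\sigma+2(T-\sigma)=2T+\sigma$, so $\sigma\le A$. Each cluster therefore uses a single facility, and the groups have total distance at least $A$. Comparison with $Z$ forces $\sigma=0$ and puts a facility at each remote agent. ∎

Inequality (1) and Observations 3 and 5 now apply within cluster $j$, with $z_j$ as the origin and $r_j$ in place of $r$.

*Proof of Theorem 3.* Use ladders with $\psi(r)=r$, rate $\gamma=\frac1{4p}$, and starting value $\theta=\gamma^2a/\kappa$. We show that $Y_\ell=Z$ almost surely, by induction on $\sum_i\ell_i$.

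By the induction hypothesis, almost every draw of the deterministic mechanism outputs $Z$ on all profiles with a smaller sum. Fix such a draw, and let $Y=Y_\ell$. For a raised group $i$ in cluster $j$, Lemma 1 applied in both directions gives
$$g_i(Y,t_i^{\ell_i})\ge0\ge g_i(Y,t_i^{\ell_i-1}).$$
By Observation 5, its gain per agent lies in $[0,\gamma r_j]$.

Suppose that $G(Y)\ge0$. Then $Y$ is not merged. If no group is raised, this follows from Observation 9. Otherwise, a merged placement would be more than $S/3-1>2$ from a raised group, whose gain would then be negative. So by Observation 8, $Y$ is local.

In cluster $j$, the gains per agent of the two groups sum to at most $2\gamma r_j$. If $r_j\le\gamma a/\kappa$, this follows from Observation 3. Otherwise each of the two gains is at most $\gamma r_j$, since at level $0$ the gain is at most $\theta\le\gamma r_j$.

Let $\zeta$ be the total distance of the remote agents from $Y$. Adding the gains of the groups, anchors, outliers and remote agents gives
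$$0\le G(Y)\le(2\gamma p-3+2)\sigma-\zeta=-\tfrac12\sigma-\zeta .$$
Hence $Y=Z$. We have shown that, almost surely, either $Y_\ell=Z$ or $G(Y_\ell)<0$. Safety forces $Y_\ell=Z$ almost surely, which completes the induction.

When every group bids $1$, the mechanism therefore has cost $2T+6p-A=3qS+6p-7A$. Placing facilities at the origin, the two outliers and the remote agents costs at most $3qS+A-6p$. Thus $\mathcal E_f\ge12p-8A$. Letting $a\to0$ gives $\mathcal E_f\ge12p=2(n-k-8)$. ∎
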